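# Graph Kernels in Linear Time, Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Vishwanathan, Borgwardt, Kondor, and Schraudolph (2008) reduced the cost of the random walk graph kernel from $O(n^6)$ to $O(n^3)$. Later sampling methods scale linearly, but need on the order of $\varepsilon^{-2}$ samples for accuracy $\varepsilon$. We improve on both. For labeled, weighted, directed graphs of size $m$, and arbitrary non-negative weights on walks of length at most $L$, we construct an unbiased estimator from two sketches of width $r$. Its error is $O(L/r)$, against $O(\sqrt{L/r})$ for a single sketch. It yields the normalized kernel to within $\varepsilon$ in time $O(mL(L/\varepsilon)^{1+\eta})+\mathrm{poly}(L/\varepsilon)$, for any fixed $\eta>0$ and any number of labels. It uses $O(L^2/\varepsilon)$ matrix-vector queries, and we prove that $\Omega(L/\varepsilon)$ are necessary. For unlabeled undirected graphs we go further, and compute the untruncated kernel in time $m\,\mathrm{polylog}(m/\gamma\varepsilon)$, where $\gamma$ is the margin by which its series converges.

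**Keywords:** Graph Kernels, Random Walks, Sylvester Equations, Sketching, Variance Reduction, Laplacian Solvers.

## 1. Introduction

This section reviews earlier work, fixes notation, and describes the plan of the paper.

### 1.1 Background

Random walk kernels compare two graphs through the label sequences of their walks (Gärtner et al., 2003; Kashima et al., 2003). Evaluated directly on graphs with $n$ vertices, they cost $O(n^6)$ operations. Vishwanathan et al. (2008) placed these kernels in one framework and lowered the cost to $O(n^3)$ for unlabeled graphs, by solving a Sylvester equation. For graphs with $d$ labels their iterative methods take $O(dn^3)$ operations per step, or $O(n^2)$ on sparse graphs. Each step updates one number for every pair of vertices, so these methods are at least quadratic.

Several faster methods have appeared since. Kang et al. (2012) replace the adjacency matrices by low-rank approximations, with an error that depends on the discarded spectrum. Ahmadinejad et al. (2019) reach high precision in time nearly linear in the size of the product graph, which can be quadratic in the size of the input. Choromanski et al. (2025) avoid the product graph, and obtain an unbiased linear-time estimator on sparse graphs by sampling dependent walks. Iamaletdinov et al. (2026) give a simpler sampler, whose sample size for a given absolute error does not depend on $n$. With $d$ labels and weights $\lambda^k$, their variance bound is finite only if $\lambda<1/d$. Both samplers are Monte Carlo averages, with cost proportional to $\varepsilon^{-2}$.

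A separate literature sketches tensor products and tensor trains (Ahle et al., 2020; Rakhshan and Rabusseau, 2020; Cazeaux et al., 2026; Heddes et al., 2026; Camaño et al., 2026). The walks of length $L$ in a labeled graph form a tensor train, so these techniques apply here, with sketches of width $O(L/\varepsilon^2)$. We take this as the strongest baseline for general labeled graphs. For the trace of a single positive semi-definite (*p.s.d.*) matrix, Hutch++ lowers $\varepsilon^{-2}$ to $\varepsilon^{-1}$ (Meyer et al., 2021). That gain does not transfer readily: Bujanović et al. (2026) find that the related Nyström++ method needs eigenvalue decay to be effective with tensor train test vectors.

We have two goals. The first is to attain the rate $\varepsilon^{-1}$ on all labeled graphs, with no assumption on their spectra. The second is to bring the cubic bound for unlabeled undirected graphs down to nearly linear time at high precision. Table 1 summarizes the outcome.

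| Method | Graphs | Time | Accuracy |
|---|---|---|---|
| Sylvester equation (Vishwanathan et al.) | unlabeled | $n^3$ | direct solver |
| $L$ fixed-point steps (Vishwanathan et al.) | labeled | $Lmn$ | exact up to length $L$ |
| Ahmadinejad et al. | non-negative weights | up to $m^2\,\mathrm{polylog}$ | high precision |
| One tensor train sketch | labeled | $mL^2/\varepsilon^2$ | normalized error $\varepsilon$ |
| **Theorem 6** | labeled | $mL(L/\varepsilon)^{1+\eta}+\mathrm{poly}(L/\varepsilon)$ | normalized error $\varepsilon$ |
| **Theorem 11** | unlabeled, undirected | $m\,\mathrm{polylog}(m/\gamma\varepsilon)$ | high precision |

Table 1: Cost of one kernel value on graphs with $n$ vertices and size $m$.

### 1.2 Sketching Concepts

We write $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$, with associated norm $\|M\|_F$. Euclidean and spectral norms are written $\|\cdot\|$, and $\mathbf e$ is the all-ones vector. For a real random variable $\xi$ we put $\|\xi\|_{\mathrm{rms}}=(\mathbb E\,\xi^2)^{1/2}$. Running times count real arithmetic operations.

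**Definition 1 (Charikar et al., 2002)** *A count sketch of width $r$ is a random matrix with $r$ columns whose rows are independent and uniformly distributed over the $2r$ signed standard basis vectors.*

**Lemma 2** *Let $S$ and $R$ be independent count sketches of width $r$. Put $E=SS^\top-\mathbf I$, $\bar E=RR^\top-\mathbf I$, and $\beta=\sqrt{1+2/r}$. For fixed arrays $C$ and $Z$, and fixed p.s.d. $H$:*

*(a) $\mathbb E\,E=0$ and $\mathbb E\langle E,C\rangle^2\le\frac2r\|C\|_F^2$;*

*(b) $\|\langle H,ZSS^\top Z^\top\rangle\|_{\mathrm{rms}}\le\beta\langle H,ZZ^\top\rangle$;*

*(c) $\mathbb E\big(\sum_{a,b,i,j}\bar E_{ab}E_{ij}C_{abij}\big)^2\le\frac4{r^2}\sum_{a,b,i,j}C_{abij}^2$.*

**Proof** The matrix $E$ is symmetric with zero diagonal. Because the signs are independent, its entries above the diagonal are uncorrelated, with mean zero and variance $1/r$. Hence $\mathbb E\langle E,C\rangle^2=\frac1r\sum_{i<j}(C_{ij}+C_{ji})^2$, which gives (a).

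For (b), take $C=Z^\top HZ$. The variable in question is $\operatorname{tr}C+\langle E,C\rangle$, and $\|C\|_F\le\operatorname{tr}C$. For (c), apply (a) to $\bar E$ with $E$ fixed, and then to $E$ for each pair $(a,b)$. ∎

We also use fast matrix multiplication. Its exponent satisfies $\omega<2.372$ (Alman et al., 2025). Lotti and Romani (1983) proved that the rectangular exponents satisfy $\omega(1,c,1)-c\to1$ as $c\to\infty$. That is, for every $\eta>0$ there is an integer $c$ such that an $r\times r^c$ matrix can be multiplied by an $r^c\times r$ matrix in $O(r^{c+1+\eta})$ operations.

### 1.3 Graph Concepts

A labeled graph $G$ on $n$ vertices carries a feature vector in $\mathbb R^d$ on each edge, and the edge kernel is the inner product of these vectors. Let $A_l\in\mathbb R^{n\times n}$ hold the $l^{\text{th}}$ feature of every edge, with zeros for absent edges. For discrete labels and the delta kernel, $A_l$ is the adjacency matrix, normalized or not, restricted to label $l$. Unlabeled graphs have $d=1$, and undirected graphs with unnormalized weights have symmetric $A_l$.

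The graph comes with initial and stopping vectors $p,q\in\mathbb R^n$. These are usually probability distributions, but we allow arbitrary signs. The size of $G$ is $n+d+\sum_l\operatorname{nnz}(A_l)$, where nnz counts non-zero entries. Primes mark the data of a second graph $G'$, and $m$ is an upper bound on both sizes. In running times, $n$ bounds both vertex counts.

For a word $w=w_1\ldots w_k$ over $\{1,\ldots,d\}$ we set $A_w=A_{w_k}\cdots A_{w_1}$ and $f(w)=q^\top A_wp$.

### 1.4 Paper Outline

Section 2 recalls the kernel and writes it as a recursion. Section 3 constructs the estimator and bounds its variance and cost. Section 4 shows that its dependence on $\varepsilon$ is optimal among methods based on matrix-vector products. Section 5 treats unlabeled undirected graphs, with one technical proof deferred to Appendix A. Section 6 discusses limitations and open questions.

## 2. Random Walk Graph Kernels

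We work in the framework of Vishwanathan et al. (2008), with finite-dimensional edge features as in their fast algorithms.

### 2.1 Kernel Definition

Let $W_\times=\sum_lA_l\otimes A'_l$, $p_\times=p\otimes p'$, and $q_\times=q\otimes q'$. Given weights $\mu(k)\ge0$, the kernel is

$$K(G,G')=\sum_{k\ge0}\mu(k)\,q_\times^\top W_\times^kp_\times=\sum_w\mu(|w|)\,f(w)f'(w).\tag{1}$$

Walks of length zero are excluded by taking $\mu(0)=0$. Geometric weights $\mu(k)=\lambda^k$ give $q_\times^\top(\mathbf I-\lambda W_\times)^{-1}p_\times$. We write $K_L$ for the sum over $k\le L$, where $L\ge1$, and put $c_k(G)=\sum_{|w|=k}f(w)^2$.

An estimate $\hat K$ of a kernel $K$ has *normalized error* $\varepsilon$ if

$$|\hat K(G,G')-K(G,G')|\le\varepsilon\sqrt{K(G,G)\,K(G',G')}.\tag{2}$$

For $G=G'$ this is relative error. Three such estimates determine the normalized kernel $K(G,G')/\sqrt{K(G,G)K(G',G')}$ to within $O(\varepsilon)$. Throughout, $0<\varepsilon\le1/2$.

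### 2.2 The Transfer Map

On $n\times n'$ matrices define the map $\mathcal T$ and its adjoint by

$$\mathcal T(M)=\sum_lA_lM{A'_l}^\top,\qquad\mathcal T^*(M)=\sum_lA_l^\top MA'_l.$$

Then $\mathcal T^k(M)=\sum_{|w|=k}A_wM{A'_w}^\top$. Consequently the recursion

$$Q_{L+1}=0,\qquad Q_t=\mu(t)\,q{q'}^\top+\mathcal T^*(Q_{t+1})\tag{3}$$

yields $K_L(G,G')=\langle Q_0,p{p'}^\top\rangle$. This is a form of the fixed-point iteration, and it costs $O(mn)$ per step. We use the matrices $Q_t$ only in the analysis. When $G'=G$, both $\mathcal T$ and $\mathcal T^*$ map *p.s.d.* matrices to *p.s.d.* matrices.

## 3. Efficient Computation on Labeled Graphs

The idea is easiest to see for a single matrix $F$. In the notation of Lemma 2,

$$\|FS\|_F^2+\|R^\top F\|_F^2-\|R^\top FS\|_F^2=\|F\|_F^2-\langle\bar E,FEF^\top\rangle.$$

Each of the three norms on the left estimates $\|F\|_F^2$ with relative error $O(r^{-1/2})$. In their combination the first-order errors cancel, leaving $O(1/r)$.

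For graphs, the matrix $F$ would be indexed by prefixes and suffixes of words, and neither $FS$ nor $R^\top F$ would fit in memory. We therefore compress after every step of the walk, and correct each compression using an independent sketch of the remainder of the walk.

### 3.1 Forward and Backward Sketches

Draw independent count sketches $S_1,\ldots,S_L,R_1,\ldots,R_L$ of width $r$, with as many rows as the products below require. They are shared by all graphs. Starting from the column $X_0=p$ and the $n\times r$ matrix $Y_{L+1}=0$, compute

$$Z_t=[A_1X_{t-1},\ldots,A_dX_{t-1}],\qquad X_t=Z_tS_t\qquad(t=1,\ldots,L),\tag{4}$$

$$U_t=[\sqrt{\mu(t)}\,q,\;A_1^\top Y_{t+1},\ldots,A_d^\top Y_{t+1}],\qquad Y_t=U_tR_t\qquad(t=L,\ldots,1).\tag{5}$$

The features of $G$ are

$$\alpha_t=\sqrt{\mu(t)}\,q^\top X_t,\qquad\Psi_{tl}=Y_t^\top A_lX_{t-1},\qquad\Omega_t=Y_t^\top X_t.$$

Their dimensions do not depend on $n$. Our estimator is

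$$\hat K(G,G')=\sum_{t=0}^L\langle\alpha_t,\alpha'_t\rangle+\sum_{t=1}^L\Big(\sum_{l=1}^d\langle\Psi_{tl},\Psi'_{tl}\rangle-\langle\Omega_t,\Omega'_t\rangle\Big).\tag{6}$$

The first sum alone is the usual tensor train sketch. Two-sided contractions like $\Psi$ and $\Omega$ were used by Kressner et al. (2023) to reconstruct low-rank tensor trains. The way (6) combines them is modeled on doubly robust estimation, in which the error is a product of two errors (Jiang and Li, 2016; Kallus and Uehara, 2020).

### 3.2 Variance

The errors made by the individual compressions are

$$\Delta_t=X_t{X'_t}^\top-Z_t{Z'_t}^\top=Z_t(S_tS_t^\top-\mathbf I){Z'_t}^\top,$$

$$\Gamma_s=Y_s{Y'_s}^\top-U_s{U'_s}^\top=U_s(R_sR_s^\top-\mathbf I){U'_s}^\top.$$

We need two technical lemmas. The first shows that these errors enter (6) only in pairs.

**Lemma 3** $\displaystyle\quad\hat K(G,G')-K_L(G,G')=-\sum_{1\le t\le s\le L}\langle\Gamma_s,\mathcal T^{s-t}(\Delta_t)\rangle.$

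**Proof** By (4), $\mathcal T(X_t{X'_t}^\top)=Z_{t+1}{Z'_{t+1}}^\top$. For $t<L$, recursion (3) therefore gives

$$\langle Q_t,X_t{X'_t}^\top\rangle=\langle\alpha_t,\alpha'_t\rangle+\langle Q_{t+1},X_{t+1}{X'_{t+1}}^\top\rangle-\langle Q_{t+1},\Delta_{t+1}\rangle.$$

For $t=L$ the left-hand side equals $\langle\alpha_L,\alpha'_L\rangle$. Summing over $t$,

$$K_L(G,G')=\sum_{t=0}^L\langle\alpha_t,\alpha'_t\rangle-\sum_{t=1}^L\langle Q_t,\Delta_t\rangle.\tag{7}$$

The identity $\langle Y^\top X,{Y'}^\top X'\rangle=\langle Y{Y'}^\top,X{X'}^\top\rangle$ turns (6) into

$$\hat K(G,G')=\sum_{t=0}^L\langle\alpha_t,\alpha'_t\rangle-\sum_{t=1}^L\langle Y_t{Y'_t}^\top,\Delta_t\rangle.\tag{8}$$

By (3) and (5), and then by downward induction on $t$,

$$Y_t{Y'_t}^\top-Q_t=\Gamma_t+\mathcal T^*(Y_{t+1}{Y'_{t+1}}^\top-Q_{t+1})=\sum_{s=t}^L(\mathcal T^*)^{s-t}(\Gamma_s).$$

Subtracting (7) from (8) completes the proof. ∎

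The second lemma concerns a single graph. It bounds the size of the sketches in terms of the kernel itself, so that no norms of the $A_l$ enter. With $\beta=\sqrt{1+2/r}$, define

$$\tau_s=\sum_{k=s}^L\beta^k\mu(k)c_k(G),\qquad\nu_{ts}=\sum_{|w|=s-t}\|U_s^\top A_wZ_t\|_F^2.$$

**Lemma 4** *For $1\le t\le s\le L$ we have $\|\nu_{ts}\|_{\mathrm{rms}}\le\tau_s/\beta$ and $\big\|\sum_l\|\Psi_{tl}\|_F^2\big\|_{\mathrm{rms}}\le\tau_t$.*

**Proof** Take $G'=G$ in the definition of $\mathcal T$. We claim that every fixed *p.s.d.* $H$ satisfies

$$\|\langle H,Z_tZ_t^\top\rangle\|_{\mathrm{rms}}\le\beta^{t-1}\langle H,\mathcal T^t(pp^\top)\rangle,\tag{9}$$

$$\|\langle H,U_sU_s^\top\rangle\|_{\mathrm{rms}}\le\sum_{k=s}^L\beta^{k-s}\mu(k)\langle\mathcal T^{k-s}(H),qq^\top\rangle.\tag{10}$$

For $t=1$, (9) is an equality. For $t>1$, write $\langle H,Z_tZ_t^\top\rangle=\langle\mathcal T^*(H),X_{t-1}X_{t-1}^\top\rangle$. Apply Lemma 2(b) to $S_{t-1}$ conditionally on $Z_{t-1}$, and then the induction hypothesis to $\mathcal T^*(H)$.

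For $s=L$, (10) is an equality. For $s<L$, write

$$\langle H,U_sU_s^\top\rangle=\mu(s)\langle H,qq^\top\rangle+\langle\mathcal T(H),Y_{s+1}Y_{s+1}^\top\rangle.$$

Apply the triangle inequality, Lemma 2(b) for $R_{s+1}$, and downward induction.

Now $\nu_{ts}=\langle\mathcal T^{s-t}(Z_tZ_t^\top),U_sU_s^\top\rangle$, and $Z_t$ is independent of $U_s$. By (10), the root mean square of $\nu_{ts}$ given $Z_t$ is at most

$$\sum_{k=s}^L\beta^{k-s}\mu(k)\,\langle(\mathcal T^*)^{k-t}(qq^\top),Z_tZ_t^\top\rangle.$$

Since $\langle qq^\top,\mathcal T^k(pp^\top)\rangle=c_k(G)$, the triangle inequality and (9) give

$$\|\nu_{ts}\|_{\mathrm{rms}}\le\sum_{k=s}^L\beta^{k-s+t-1}\mu(k)c_k(G)\le\tau_s/\beta.$$

Finally, $\sum_l\|\Psi_{tl}\|_F^2=\langle Z_tZ_t^\top,U_tR_tR_t^\top U_t^\top\rangle$. By Lemma 2(b), its root mean square is at most $\beta\|\nu_{tt}\|_{\mathrm{rms}}$. ∎

Let

$$\Lambda(G)=\sum_{k=1}^Lk\,\beta^k\mu(k)c_k(G)\le L\,e^{L/r}K_L(G,G).\tag{11}$$

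**Theorem 5** *For all labeled graphs and all weights $\mu\ge0$, the estimator (6) is unbiased for $K_L(G,G')$, and*

$$\operatorname{Var}\hat K(G,G')\le\frac4{r^2}\Lambda(G)\Lambda(G')\le\frac{4L^2e^{2L/r}}{r^2}K_L(G,G)\,K_L(G',G').$$

**Proof** Let $\xi_{ts}=\langle\Gamma_s,\mathcal T^{s-t}(\Delta_t)\rangle$. This variable depends only on $S_1,\ldots,S_t$ and $R_s,\ldots,R_L$. By Lemma 2(a), its average over $S_t$ alone is zero, as is its average over $R_s$ alone. Lemma 3 then gives unbiasedness.

Distinct terms are uncorrelated. If $t<t'$, average $\xi_{ts}\xi_{t's'}$ over $S_{t'}$, on which the first factor does not depend. If $t=t'$ and $s'<s$, average over $R_{s'}$ instead. Hence the variance equals $\sum_{t\le s}\mathbb E\,\xi_{ts}^2$.

Fix $t\le s$. Put $E=S_tS_t^\top-\mathbf I$, $\bar E=R_sR_s^\top-\mathbf I$, and $M_w=U_s^\top A_wZ_t$ for $|w|=s-t$. Then

$$\xi_{ts}=\sum_w\langle\bar E,M_wE{M'_w}^\top\rangle=\sum_{a,b,i,j}\bar E_{ab}E_{ij}C_{abij},\qquad C_{abij}=\sum_w[M_w]_{ai}[M'_w]_{bj}.$$

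The array $C$ is independent of $(S_t,R_s)$, and Cauchy–Schwarz in $w$ gives $\sum C_{abij}^2\le\nu_{ts}\nu'_{ts}$. Lemma 2(c), Cauchy–Schwarz, and Lemma 4 now yield

$$\mathbb E\,\xi_{ts}^2\le\frac4{r^2}\mathbb E[\nu_{ts}\nu'_{ts}]\le\frac4{r^2}\tau_s\tau'_s.$$

The variance is thus at most $\frac4{r^2}\sum_{s=1}^Ls\,\tau_s\tau'_s$. To conclude, note that $s\tau_s\le\Lambda(G)$ for every $s$, and that $\sum_{s=1}^L\tau'_s=\Lambda(G')$. ∎

### 3.3 Running Time

A *query* to $G$ submits a vector $x$, and receives either all the products $A_lx$ or all the products $A_l^\top x$.

**Theorem 6** *Let $r=\lceil6L/\varepsilon\rceil$ and fix $\eta>0$. There is an unbiased estimator of $K_L(G,G')$ that has normalized error $\varepsilon$ with probability at least $3/4$, and makes at most $2Lr$ queries to each graph. It can be evaluated within each of the following time bounds:*

*(a) $O(mLr^{1+\eta}+r^C)$, where $C$ depends only on $\eta$;*

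*(b) $O(L(m+dr)\,r^{\omega-1+\eta})$;*

*(c) $O(L(m+dnr)\,r)$, without fast matrix multiplication.*

**Proof** *Accuracy.* If $d\le r^2$ we use (6) as it stands. Otherwise we draw further independent count sketches $H_1,\ldots,H_L$, with $d$ rows and width $r^2$, again shared by all graphs. In (6) we replace the $d$ matrices $\Psi_{tl}$ by the $r^2$ matrices $\sum_l[H_t]_{lb}\Psi_{tl}$, for $b=1,\ldots,r^2$. This adds to the estimate the quantity

$$\sum_t\langle H_tH_t^\top-\mathbf I,C_t\rangle,\qquad[C_t]_{ll'}=\langle\Psi_{tl},\Psi'_{tl'}\rangle.$$

Given the other sketches, these summands are independent with mean zero. Moreover $\|C_t\|_F^2\le\sum_l\|\Psi_{tl}\|_F^2\sum_l\|\Psi'_{tl}\|_F^2$. By Lemmas 2(a) and 4, the variance grows by at most

$$\frac2{r^2}\sum_t\tau_t\tau'_t\le\frac2{r^2}\Lambda(G)\Lambda(G').$$

In either case Theorem 5, (11), and Chebyshev's inequality bound the failure probability by $6L^2e^{2L/r}/(r\varepsilon)^2\le e^{1/3}/6<1/4$.

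*The two sweeps.* Each step of (4) or (5) needs at most $r$ queries. Stored sparsely, $A_lX_{t-1}$ is computed in $O(r\operatorname{nnz}(A_l))$ time. Multiplication by $S_t$ adds each of its non-zero entries, with a sign, to one entry of $X_t$. The backward step is analogous. The sweeps therefore cost $O(Lmr)$, including drawing the sketches and forming the $\alpha_t$.

*The remaining features.* Let $d_0=\min(d,r^2)$. The matrix $A_lX_{t-1}$ has at most $\min(n,\operatorname{nnz}(A_l))$ non-zero rows, and only those rows contribute to $\Psi_{tl}$. A signed sum of several $\Psi_{tl}$ is a single matrix product, obtained by concatenating along the inner dimension.

For each $t$ we thus need at most $d_0+1$ products, counting $\Omega_t$. Their outer dimensions are at most $r$, and their inner dimensions sum to at most $\min(m,(d+1)n)$. Ordinary multiplication gives (c).

Cutting the inner dimensions into blocks of length $r^c$ leaves at most $m/r^c+d_0+1$ block products for each $t$. The choice $c=1$ gives (b). The value of $c$ from Section 1.2 gives a total of $O(L(mr^{1+\eta}+r^{c+3+\eta}))$, which is (a) because $L\le r$. The final inner products cost $O(Ld_0r^2)$, which is within all three bounds. ∎

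The median of $O(\log(1/\delta))$ independent runs fails with probability at most $\delta$. In a dataset the features are computed once per graph, after which the cost per pair does not depend on $n$ or $m$.

Bound (a) is meant for graphs that are large compared with $L/\varepsilon$. For bounded $d$, bound (b) is $O(mL(L/\varepsilon)^{1.372})$ in the whole range $r\le m$. On dense graphs with $r\le n$, bound (c) is $O(dn^2r)$ per step, in place of the $O(dn^3)$ of the fixed-point iteration.

### 3.4 Special Cases

Infinite series are handled by truncation.

**Corollary 7** *Suppose that $\mu(k)c_k(G)\le(1-\gamma)^kK(G,G)<\infty$ for all $k$, and likewise for $G'$. Then Theorem 6, run with accuracy $\varepsilon/2$ and $L=\lceil\gamma^{-1}\ln(2/\gamma\varepsilon)\rceil$, estimates the full kernel (1) with normalized error $\varepsilon$, with probability at least $3/4$. For fixed $\gamma,\eta>0$ this takes $O(m\varepsilon^{-1-\eta})+\mathrm{poly}(1/\varepsilon)$ time and $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries.*

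**Proof** By Cauchy–Schwarz, the $k^{\text{th}}$ term of (1) is at most $(1-\gamma)^k\sqrt{K(G,G)K(G',G')}$ in absolute value. Moreover $\sum_{k>L}(1-\gamma)^k\le\varepsilon/2$ and $K_L(G,G)\le K(G,G)$. ∎

For geometric weights, the hypothesis holds in two standard settings. In both, it suffices to compare with the term $k=0$.

- **Normalized adjacency matrices.** Take the delta kernel, uniform $p$, $q\ge0$, and any $\lambda=1-\gamma<1$. For the pair $(G,G)$ the matrix $W_\times$ is non-negative with $W_\times\mathbf e\le\mathbf e$, so $c_k\le c_0$. No condition such as $\lambda<1/d$ arises.
- **Arbitrary features.** Take $p=q$ and $\lambda\|\sum_lA_l\otimes A_l\|\le1-\gamma$. Then $\lambda^kc_k\le(1-\gamma)^k\|p\|^4=(1-\gamma)^kc_0$.

Theorem 6 also gives kernel distances to *relative* error, however similar the two graphs are. Let $G^-$ be the disjoint union of $G$ and $G'$, with initial vector $(p,-p')$ and stopping vector $(q,q')$. Then

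$$K_L(G^-,G^-)=K_L(G,G)-2K_L(G,G')+K_L(G',G'),$$

and the features of $G^-$ are the differences of those of $G$ and $G'$.

## 4. Can the Rate Be Improved?

Suppose an algorithm knows $p$, $q$, and $\mu$, and accesses the edges only through queries. It may be adaptive and randomized, and its other computations are free. We show that it cannot beat the rate $1/\varepsilon$. The proof uses a Gaussian conditioning argument that is standard for matrix-vector lower bounds (*e.g.,* Braverman et al., 2020; Jiang et al., 2021).

**Theorem 8** *Let $L\ge3$. An algorithm that estimates $K_L(G,G)$ to relative error $\varepsilon$ with probability at least $3/4$, for all labeled graphs and weights, needs $\Omega(L/\varepsilon)$ queries in the worst case. For geometric weights, under the hypothesis of Corollary 7 with $\gamma=1/5$, estimating $K(G,G)$ needs $\Omega(1/\varepsilon)$ queries.*

**Proof** Let $F$ be an $N\times N$ matrix of independent standard Gaussians, with $N\ge4$. Consider an algorithm that makes at most $N/2$ products with $F$ or $F^\top$, and fix its internal randomness.

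Each answer reveals at most $N$ linear functionals of $F$, chosen as a function of the earlier answers. By induction on the queries, the component of $F$ orthogonal to all revealed functionals is conditionally standard Gaussian, on a space of dimension $D\ge N^2/2$. Given the answers, $\|F\|_F^2$ is therefore a known number plus a $\chi^2_D$ variable, whose density is $O(D^{-1/2})$. Hence there is an absolute constant $C_0$ such that, for every $\sigma>0$,

$$\mathbb P\big(\,|\text{output}-\|F\|_F^2|\le\sigma N^2\big)\le C_0\sigma N.\tag{12}$$

Build a graph on vertices $o,u_1,\ldots,u_N,v_1,\ldots,v_N$, with $d=N+1$. Identifying vertices with standard basis vectors, set $p=q=o$ and

$$A_io=u_i,\qquad A_iv_i=o,\qquad A_{N+1}u_i=\sum_jF_{ji}v_j\qquad(1\le i\le N).$$

All other columns are zero. A query can be simulated with one product by $F$ or $F^\top$. Every walk from $o$ to $o$ consists of rounds $o\to u_i\to v_j\to o$, and its word determines the indices. So $c_{3h}=\|F\|_F^{2h}$, and all other $c_k$ vanish. By Markov's inequality, the event $\mathcal E=\{\|F\|_F^2\le8N^2\}$ has probability at least $7/8$.

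For the first claim, let $h=\lfloor L/3\rfloor$ and let $\mu$ be the unit mass at $3h$. The $h^{\text{th}}$ root of a successful estimate approximates $\|F\|_F^2$ to relative error $2\varepsilon/h$. On $\mathcal E$, its absolute error is at most $\sigma N^2$ with $\sigma=16\varepsilon/h$.

For the second claim, let $\lambda^3=1/(16N^2)$. On $\mathcal E$ we have $K=(1-\lambda^3\|F\|_F^2)^{-1}\ge1$ and $\lambda^kc_k\le2^{-k/3}\le(4/5)^k$, so the hypothesis holds. A successful estimate gives $1/K$ to within $2\varepsilon$, and hence $\|F\|_F^2$ to within $\sigma N^2$ with $\sigma=32\varepsilon$.

In both cases a correct algorithm makes the probability in (12) at least $\frac78\cdot\frac34>\frac12$. For $N=\lfloor1/(2C_0\sigma)\rfloor$ it must therefore use more than $N/2$ queries. If this $N$ is below 4, the claimed bound is a constant, and at least one query is plainly needed. ∎

For fixed $L\ge3$ the query complexity is thus $\Theta(1/\varepsilon)$. For geometric weights with margin $1/5$ it is $1/\varepsilon$ up to logarithmic factors.

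## 5. Efficient Computation on Unlabeled Graphs

We now return to the Sylvester equation setting, with $d=1$ and geometric weights. Assume that

$$A\text{ is symmetric and entrywise non-negative},\qquad\lambda\|A\|^2\le1-\gamma,\qquad0<\gamma\le1/2.\tag{13}$$

The norm condition is the usual convergence condition for $K(G,G)$, with margin $\gamma$. Long walks matter when $\gamma$ is small, and summing the series then takes on the order of $1/\gamma$ terms.

To avoid this cost, we expand the generating function of the walks in a short basis of rational functions. The basis is the classical Takenaka–Malmquist system, which also underlies low-rank solvers for Lyapunov equations (Penzl, 2000). Rational approximation was combined with Laplacian solvers by Orecchia et al. (2012), for the matrix exponential.

### 5.1 A Rational Basis

Give power series the $\ell_2$ inner product of their coefficients. By Parseval's identity this is the $L^2$ inner product on the unit circle. For $a_1,\ldots,a_J\in(-1,1)$, define

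$$b_a(x)=\frac{x-a}{1-ax},\qquad B_j=\prod_{i\le j}b_{a_i},\qquad\varphi_j(x)=\frac{\sqrt{1-a_j^2}}{1-a_jx}\,B_{j-1}(x).$$

**Lemma 9** *The functions $\varphi_j$ are orthonormal, and*

$$\frac1{1-xy}=\sum_{j=1}^J\varphi_j(x)\varphi_j(y)+\frac{B_J(x)B_J(y)}{1-xy}.\tag{14}$$

*For $0<\delta\le1/2$ one can choose $J=O(\log(1/\gamma)\log(1/\delta))$ points $a_j$ such that $|B_J(x)|\le\delta$ for all real $x$ with $x^2\le1-\gamma$.*

**Proof** Each $b_a$ has modulus one on the unit circle, and $\langle g,(1-ax)^{-1}\rangle=g(a)$. For $i\le j$ this gives $\langle\varphi_j,\varphi_i\rangle=\sqrt{1-a_i^2}\,(\varphi_j/B_{i-1})(a_i)$. The value is one if $i=j$, and zero otherwise because $b_{a_i}(a_i)=0$.

Direct expansion shows that

$$\frac{1-b_a(x)b_a(y)}{1-xy}=\frac{1-a^2}{(1-ax)(1-ay)}.$$

Set $a=a_j$, multiply by $B_{j-1}(x)B_{j-1}(y)$, and sum over $j$ to obtain (14).

If $x^2\le1-\gamma$, then $x=\tanh u$ with $|u|\le h:=\lceil\frac12\ln(4/\gamma)\rceil$. Take the points $\tanh i$ for the integers $|i|\le h$, each repeated $\lceil\log_2(1/\delta)\rceil$ times. Since $b_{\tanh i}(x)=\tanh(u-i)$, every factor of $B_J(x)$ has modulus at most one. Those for the integer nearest to $u$ have modulus at most $\tanh\frac12<\frac12$. ∎

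### 5.2 Computing the Coefficients

Put $\bar A=\sqrt\lambda\,A$, so that $\|\bar A\|\le\sqrt{1-\gamma}\le1-\gamma/2$. The next lemma is proved in Appendix A.

**Lemma 10** *Assume (13), and let $|a|\le1$, $\|b\|\le2$, and $0<\delta\le1/2$. In time $m\,\mathrm{polylog}(m/\gamma\delta)$ one can compute a vector that is within distance $\delta$ of $(\mathbf I-a\bar A)^{-1}b$ with probability at least $1-\delta$.*

**Theorem 11** *For each graph satisfying (13), one can compute in time $m\,\mathrm{polylog}(m/\gamma\varepsilon)$ a vector $z(G)$ of dimension $J=O(\log(1/\gamma)\log(1/\gamma\varepsilon))$ with the following property. For any two such graphs, with probability at least $1-\varepsilon$,*

$$\big|z(G)^\top z(G')-q_\times^\top(\mathbf I-\lambda W_\times)^{-1}p_\times\big|\le\varepsilon\,\|p_\times\|\,\|q_\times\|.$$

*Moreover, for any weights $0\le\mu(k)\le\lambda^k$ there is a p.s.d. matrix $M_\mu$, independent of the graphs, such that $z(G)^\top M_\mu z(G')$ approximates (1) within the same bound.*

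**Proof** By homogeneity, assume that $p,q,p',q'$ are unit vectors. Let $g(y)=q^\top(\mathbf I-y\bar A)^{-1}p$. Its coefficients are $g_k=q^\top\bar A^kp$. Hence $\|g\|\le\gamma^{-1/2}$, and the kernel with geometric weights equals $\langle g,g'\rangle$.

Apply Lemma 9 with $\delta=\gamma\varepsilon/8$, and let $\zeta_j=q^\top\varphi_j(\bar A)p$. Substituting $\bar A$ for $x$ in (14) gives

$$g(y)-\sum_j\zeta_j\varphi_j(y)=B_J(y)\;q^\top B_J(\bar A)(\mathbf I-y\bar A)^{-1}p.$$

Multiplication by $B_J(y)$ preserves norms, and $\|B_J(\bar A)\|\le\delta$ because $\bar A$ is symmetric. The right-hand side thus has norm at most $\delta\gamma^{-1/2}$.

The coefficients are generated from $v_0=p$ by

$$x_j=(\mathbf I-a_j\bar A)^{-1}v_{j-1},\qquad\zeta_j=\sqrt{1-a_j^2}\;q^\top x_j,\qquad v_j=(\bar A-a_j\mathbf I)x_j.$$

Perform each solve by Lemma 10 with parameter $\delta_1=\gamma\delta/(5J^2)$, and let $z=z(G)$ be the computed coefficients. Since $\|b_{a_j}(\bar A)\|\le1$ and $\|\bar A-a_j\mathbf I\|\le2$, the error in $v_j$ is at most $2j\delta_1$. In particular, all right-hand sides have norm at most 2.

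Since $\|(\mathbf I-a_j\bar A)^{-1}\|\le2/\gamma$, we get $|z_j-\zeta_j|\le5J\delta_1/\gamma$, and so $\|z-\zeta\|\le\delta$. All $2J$ solves for the two graphs succeed with probability at least $1-2J\delta_1\ge1-\varepsilon$.

By orthonormality, $\hat g=\sum_jz_j\varphi_j$ then satisfies $\|g-\hat g\|\le2\delta\gamma^{-1/2}$, and $\langle\hat g,\hat g'\rangle=z^\top z'$. Therefore

$$|\langle g,g'\rangle-z^\top z'|\le(4\delta+4\delta^2)/\gamma\le\varepsilon.$$

For general $\mu$, the kernel is $\sum_k\mu(k)\lambda^{-k}g_kg'_k$. This is a *p.s.d.* bilinear form of norm at most one, so the same error estimate applies. Take $M_\mu$ to be its Gram matrix on $\varphi_1,\ldots,\varphi_J$. ∎

For uniform initial and stopping distributions, $\|p_\times\|\|q_\times\|=q_\times^\top p_\times\le K(G,G')$. With geometric weights, Theorem 11 then gives relative error $\varepsilon$ in $K(G,G')$ itself.

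The theorem also covers the normalized adjacency matrix $D^{-1}\tilde A$ of an undirected graph with weights $\tilde A$ and degree matrix $D$. Replace it by $D^{-1/2}\tilde AD^{-1/2}$, and replace $p,q$ by $D^{1/2}p,D^{-1/2}q$. The kernel is unchanged, and (13) holds with $\gamma=\min(1-\lambda,\frac12)$. The product $\|p\|\|q\|$ grows by at most the square root of the ratio of the extreme degrees. After rescaling $\varepsilon$, that ratio enters the cost only through logarithms.

## 6. Outlook and Discussion

On unlabeled undirected graphs, the random walk kernel can be computed to high precision in about the time needed to read the input, even close to its radius of convergence. On general labeled graphs, linear scaling in the input is compatible with an error that falls as $1/r$ in the sketch width. By Theorem 8, no method based on matrix-vector products has a better rate.

These results have limits. For labeled graphs the error is measured as in (2), so a kernel value far below the geometric mean of the two diagonal values is not resolved. When $\varepsilon$ is below about $L/n$, the exact recursion (3) remains preferable. When a coarse absolute error suffices and its variance is controlled, walk sampling can be cheaper than reading the graph.

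On sparse graphs, our gain in running time over a single sketch relies on fast matrix multiplication, and on $L$ being small compared with $1/\varepsilon$. The gains in queries and on dense graphs need no fast multiplication. Because (6) contains a negative term, an estimated Gram matrix may have to be projected onto the *p.s.d.* cone. Our analysis assumes exact arithmetic, and we report no experiments.

Two questions stand out. A factor of $L$ separates the query bounds of Theorems 6 and 8, and we do not know which is closer to the truth. Also, the lower bound uses signed features of growing dimension, and does not constrain algorithms that inspect individual edges. Whether such algorithms can improve on $m/\varepsilon$ for general labeled graphs is open.

## Appendix A. Shifted Linear Systems: Proof of Lemma 10

A symmetric matrix $M$ is *diagonally dominant* if $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. Write $\|x\|_M=(x^\top Mx)^{1/2}$. We use the following theorem of Spielman and Teng (2014). For a positive definite, diagonally dominant $M$ with $O(m)$ non-zero entries, one can compute in time $m\,\mathrm{polylog}(m/\delta)$ a vector $x$ that satisfies $\|x-M^{-1}b\|_M\le\delta\|M^{-1}b\|_M$ with probability at least $1-\delta$.

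Our matrices become diagonally dominant after a diagonal scaling. We find it by the continuation idea of Ahmadinejad et al. (2019).

**Proof** Put $M_\theta=\mathbf I-\theta\bar A$. For $|\theta|\le1$ its spectrum lies in $[\gamma/2,2]$. Call $v$ a *scaling for* $\theta\ge0$ if $v>0$ and $\theta\bar Av\le v$ entrywise.

Given such a $v$, let $V=\operatorname{diag}(v)$. Then $VM_aV$ is diagonally dominant for every $|a|\le\theta$, because $\sum_j|a|v_i\bar A_{ij}v_j\le v_i^2$. Solving $VM_aVy=Vb$ and returning $Vy$ solves $M_ax=b$, with the same relative error in the $M_a$-norm. That norm is within a factor $O(\gamma^{-1/2})$ of the Euclidean norm. It therefore suffices to find a scaling for $\theta=1$.

Consider the sequence $0,\frac12,\frac34,\ldots,1-2^{-h},1$, where $h=\lceil\log_2(4/\gamma)\rceil$. The vector $\mathbf e$ is a scaling for its first term. Consecutive terms $\theta<\theta'$ satisfy

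$$\|\mathbf I-M_\theta^{-1}M_{\theta'}\|\le\frac{\theta'-\theta}{\max(1-\theta,\gamma/2)}\le\frac12.$$

All these matrices are symmetric and commute, so the same bound holds in the $M_\theta$-norm.

Given a scaling for $\theta$, solve $M_{\theta'}x=\mathbf e$ by iterating $x\leftarrow x+M_\theta^{-1}(\mathbf e-M_{\theta'}x)$ from $x=0$. Apply $M_\theta^{-1}$ with relative error at most $1/6$. Each step multiplies the $M_\theta$-norm of the error by at most $\frac12+\frac16\cdot\frac32=\frac34$.

After $O(\log(m/\gamma))$ steps we have $\|M_{\theta'}x-\mathbf e\|\le\frac12$, and hence $M_{\theta'}x\ge\mathbf e/2$ entrywise. Since $M_{\theta'}^{-1}=\sum_k(\theta'\bar A)^k\ge\mathbf I$ entrywise, also $x\ge\mathbf e/2$. Thus $x$ is a scaling for $\theta'$.

In total the solver is called $O(\log^2(m/\gamma))$ times. Dividing the failure probability $\delta$ among these calls completes the proof. ∎
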